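\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sat}{\mathrm{sat}}

\title{Finding versus Certifying Optimal Bayesian Rule Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Rudin and Seltzer suggested that a maximum a posteriori (MAP) rule list is about as hard to find as a rule list of minimum regularized error, but far harder to prove optimal. We study this question for antecedents of equal cardinality and for data with $Q$ feature vectors, each observed at least $r$ times. If the labels come from a rule list with well-separated probabilities and $r$ is moderately large, a greedy algorithm finds an exact MAP list with high probability. Certification behaves differently. For fair-coin features, pure-noise labels and a mild length penalty, certifying minimum error in polynomial time has a sharp threshold at $r=\Theta(\log Q)$, assuming planted clique is hard. For the posterior, the threshold is $r=e^{\Theta(Q)}$, assuming noisy sparse parity is hard. On sparse random features we also show, unconditionally, that an inequality implied by near-optimality needs branch-and-bound proofs of nearly exponential size, even with sum-of-squares bounds of nearly linear degree. Finally, we condition the prior so that leaf probabilities stay apart. On well-separated data with moderately large $r$, this gives certifiably optimal probabilistic rule lists of any length in polynomial time.
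\end{abstract}

\section{Introduction}

We want to know when a probabilistic rule list can be proved optimal. Two closely related methods build rule lists from a pool of pre-mined antecedents. CORELS \citep{angelino} minimizes the number of errors plus a length penalty, and it finishes with a proof that no list does better. Scalable Bayesian Rule Lists (SBRL) \citep{yang} maximizes the posterior of \citet{letham}. It returns probabilities, but no proof. At the end of their discussion, \citet{yang} suggest that the two searches should be about equally hard, and that the real difference lies in the proof. To our knowledge this suggestion has not been formalized.

We show that the difference is real under standard hardness assumptions, measure its size, and give a change to the model that removes it. Our data have $Q$ feature vectors, each observed at least $r$ times. Such repetition is common with categorical features, and one of the main bounds in CORELS relies on it. Throughout, all antecedents have the same cardinality and the leaf probabilities start from uniform priors. The paper has five main parts.

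\begin{enumerate}
\item[(i)] An \textbf{exact algorithm}. Suppose the labels come from a rule list with separated probabilities. For arbitrary feature vectors, a greedy procedure returns a MAP list with high probability, once $r$ exceeds a bound that is polylogarithmic in the sizes of the data and the pool (Theorem~\ref{thm:find}).
\item[(ii)] A \textbf{reduction}. Any upper bound on the posterior that is nearly tight on noise yields a test for unusually frequent patterns in a table (Theorem~\ref{thm:reduction}).
\item[(iii)] \textbf{Two thresholds}. On coin-flip data, certifying error takes $\Theta(\log Q)$ repetitions, while certifying the posterior takes $e^{\Theta(Q)}$. The lower bounds assume, respectively, that planted clique and noisy sparse parity are hard (Theorem~\ref{thm:thresholds}).
\item[(iv)] An \textbf{unconditional lower bound} for branch-and-bound proofs, with sum-of-squares bounds, of an inequality that near-optimality implies on sparse random features (Theorem~\ref{thm:bb}).
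\item[(v)] A \textbf{posterior that can be certified}. If the prior keeps the probabilities of different leaves apart, three simple checks prove optimality. They pass on separated data with enough repetition (Theorem~\ref{thm:separated}).
\end{enumerate}

Table~\ref{tab:summary} gives a sample of the results. Once $r\ge\log^5Q$, both original objectives have the same optimal list on these data, with high probability. Yet the amounts of repetition needed to prove this are doubly exponentially far apart.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Objective & Certifiable in polynomial time & Not certifiable in polynomial time\\
\midrule
Error (CORELS) & $r\ge(1+\varepsilon)r_0$ & $r\le(1-\varepsilon)r_0$, under planted clique\\
Posterior (SBRL) & $r\ge e^{\varepsilon Q}$ & $r=e^{o(Q)}$, under sparse parity\\
\bottomrule
\end{tabular}
\caption{Thresholds on coin-flip data, from Theorem~\ref{thm:thresholds}. Here $r_0=2\log Q/\log(4/3)$, and the penalty per rule in the error objective is between $\log^2Q$ and $Q^{o(1)}$ errors.}
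\label{tab:summary}
\end{table}

The reason for the gap is simple. Once a feature vector has been seen often enough, noise no longer changes its majority label. No list can then lower the error by fitting noise. But noise always moves the empirical frequency. Fitting that movement gains about half a unit of log-likelihood per feature vector, however large $r$ is. So about $Q/2$ units are available, while a rule costs only a logarithmic amount. With high probability no list gains enough to pay for its rules. A certificate has to prove this, and that is as hard as ruling out a planted structure in a random table.

\section{Review of Bayesian Rule Lists}

The training set has $n$ observations with binary labels, arranged in $Q$ \emph{groups}. The observations in a group share a feature vector, and each group has at least $r$ of them. The pool contains $M$ antecedents of the same cardinality. An algorithm receives the value of each antecedent on each group, and the label counts of each group. ``Polynomial time'' therefore means polynomial in $Q$, $M$ and $\log n$. Logarithms are natural, $C$ is a large absolute constant, and
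\[
L=\log(3nM).
\]

A list $d$ with $m$ rules is a sequence of $m$ distinct antecedents followed by a default rule. Each observation is captured by the first rule it satisfies. This partitions the data into $m+1$ \emph{leaves}, some possibly empty. For a set $J$ of observations with $N_1$ ones and $N_0$ zeros, let
\[
B(J)=\int_0^1\theta^{N_1}(1-\theta)^{N_0}\,d\theta,\qquad
\widehat B(J)=\max_\theta\ \theta^{N_1}(1-\theta)^{N_0}.
\]
We use the standard choice $\alpha=(1,1)$ for the Beta prior. Up to a constant that does not depend on $d$, the log posterior is
\[
F(d)=\log\pi_m+\sum_{\text{leaves }J}\log B(J),\qquad
\pi_m=\frac{\lambda^m/m!}{\sum_{j=0}^M\lambda^j/j!}\cdot\frac{(M-m)!}{M!}.
\]
We assume $1\le\lambda\le M$. Then
\begin{equation}\label{eq:prior}
\pi_0\ge e^{-\lambda},\qquad
\frac1{M^2}\le\frac{\pi_m}{\pi_{m-1}}=\frac{\lambda}{m(M-m+1)}\le\frac\lambda M\le1.
\end{equation}
In particular, deleting a rule that captures nothing never lowers $F$.

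In CORELS each leaf predicts a label. After scaling by $n$, the objective is
\[
R(d)=\#\{\text{errors of }d\}+\kappa m,\qquad\kappa>0.
\]

\begin{definition}
The data are \textbf{$\Delta$-separated} if the labels are drawn independently from a list $d^*$ with $m$ rules, whose leaves are all nonempty, and whose leaf probabilities lie in $[\Delta,1-\Delta]$ and differ pairwise by at least $\Delta$. The feature vectors are arbitrary.
\end{definition}

Leaf probabilities drawn from the prior meet this requirement with probability at least $1-\delta$, for $\Delta=\delta/(m+2)^2$.

\begin{definition}
A \textbf{certifying solver} is an algorithm that, on every input, either returns an optimal list or gives up. It \textbf{succeeds} on random data if it gives up with probability at most $1/2$. A \textbf{bound} is an algorithm that, on every input, returns a number $U\ge\max_dF(d)$. It has \textbf{slack} $\Gamma$ on random data if $U\le\max_dF(d)+\Gamma$ with probability at least $1/2$.
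\end{definition}

Any correct branch-and-bound method with a time limit is a certifying solver. A successful certifying solver for $F$ gives a bound with slack $1$: report the value of its list, rounded up, or report $0$ if it gives up.

\section{Finding the Optimal List}\label{sec:find}

The following algorithm is a version of the covering method of \citet{rivest}.

\begin{enumerate}
\item Sort the groups by their mean label. Cut the sorted sequence at every gap larger than $\Delta/2$, and call the pieces \emph{clusters}.
\item While at least two clusters remain, find an antecedent that is true on all of one remaining cluster and false on the other remaining clusters. Append it to the list and remove that cluster.
\item Assign the last cluster to the default rule.
\end{enumerate}

\begin{theorem}\label{thm:find}
Let $0<\delta<1$. Suppose the data are $\Delta$-separated and
\[
r\ge C\,\frac{(m+1)^2\lambda^2L^4}{\Delta^2\delta^2}.
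\]
With probability at least $1-\delta$, the algorithm returns a MAP list after $O(mQM+Q\log Q)$ arithmetic operations. Moreover, every list whose nonempty leaves differ from those of $d^*$ has $F(d)\le F(d^*)-1$.
\end{theorem}

All proofs are in the appendices. For comparison, here is how the error objective behaves on the same kind of data.

\begin{proposition}\label{prop:error}
(a) Suppose the labels are drawn from a list with $m$ rules whose probabilities are at least $\Delta$ away from $1/2$, and $r\ge\log(2Q)/(2\Delta^2)$. For any $\kappa$, a certifying solver for $R$ succeeds in time $M^m$ times a polynomial.

(b) For $\kappa=1$ and unbounded $m$, minimizing $R$ is NP-hard under randomized reductions, even on data that satisfy the hypotheses of Theorem~\ref{thm:find}.
\end{proposition}

On such data, then, both optima are easy to find when the true list has bounded length. For long lists the MAP list is the easier one, because distinct probabilities reveal which observations belong to the same rule.

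\section{Theoretical Bounds and Their Limits}

We first give a simple bound. We then show why it is hard to improve.

\subsection{The Saturated Bound}

The prefix bound of \citet{yang} pretends that the uncaptured observations can be classified perfectly. A tighter bound uses the fact that no list can split a group. This is the likelihood form of the equivalent points bound of \citet{angelino}. Let $\ell_{\sat}=\sum_g\log\widehat B(g)$, where the sum is over groups.

\begin{proposition}\label{prop:sat}
On any data, every list has $F(d)\le\ell_{\sat}$, and a list with $j$ nonempty leaves has
\[
F(d)\le\ell_{\sat}-\tfrac j2\log(r/2).
\]
If the labels are drawn from a list $d^*$ with $m$ rules, then with probability at least $0.99$,
\[
\ell_{\sat}-F(d^*)\le3Q+10+\lambda+2(m+1)L.
\]
\end{proposition}

\subsection{Tighter Bounds Detect Frequent Patterns}

Let $\mathcal D$ be a distribution of feature vectors that can be sampled efficiently. \emph{Null data} consist of $Q$ independent vectors from $\mathcal D$, each with $r$ independent Bernoulli$(1/4)$ labels. They are generated by the list with no rules.

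For a set $S$ of antecedents, consider the pattern ``no antecedent in $S$ is true.'' Let $p(S)$ be its probability under $\mathcal D$. Given a table of $Q$ feature vectors, let $c(S)$ be the number of rows that match it.

\begin{theorem}\label{thm:reduction}
Let $r\ge1$, and suppose a bound has slack $\Gamma$ on null data. Then there is a randomized test on tables of $Q$ feature vectors, which calls the bound once and otherwise runs in polynomial time, with the following properties.

(a) If the rows are drawn independently from $\mathcal D$, it accepts with probability at least $0.49$.

(b) It accepts with probability at most $0.1$ on every table for which some $S$ has $c(S)>Qp(S)$ and
\begin{equation}\label{eq:frequent}
\frac{(c(S)-Qp(S))^2}{c(S)}\ \ge\ 2\cdot10^5\,\bigl((|S|+1)L+\lambda+\Gamma\bigr).
\end{equation}
\end{theorem}

The test draws the labels first. It attaches rows of the table to the groups whose labels came out above average, and fresh rows to the others. A pattern that is too frequent in the table then becomes a leaf with too many ones.

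The number of repetitions enters \eqref{eq:frequent} only through $L$. This is why more data help so little.

\subsection{Two Thresholds for Certification}

\emph{Coin-flip data} are null data in which $\mathcal D$ is uniform on $\{0,1\}^Q$ and the pool consists of the $2Q$ conditions $x_i=0$ and $x_i=1$. We use two hardness assumptions. Say that a randomized algorithm \emph{rules out} a property of $q\times q$ binary matrices if it accepts a uniform matrix with probability at least $0.45$, and accepts each matrix with the property with probability at most $0.1$.

\begin{description}
\item[Planted clique.] For each $0<\beta<1/2$, no polynomial-time algorithm rules out an all-ones submatrix with $q^\beta$ rows and $q^\beta$ columns.
\item[Sparse parity.] For each exponent $b$ there is a constant $k$ such that no algorithm running in time $O(q^b)$ rules out $k$ columns whose sum is even in at least $3/4$ of the rows.
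\end{description}

The first follows from the usual planted clique conjecture \citep{jerrum,aks} by passing to an off-diagonal block of the adjacency matrix. The second holds unless noisy parities of $k$ variables can be detected in polynomial time with an exponent independent of $k$. Known algorithms take time $q^{\Omega(k)}$ \citep{valiant}.

\begin{theorem}\label{thm:thresholds}
Fix $\lambda$ and $0<\varepsilon<1/2$. Consider coin-flip data as $Q\to\infty$, with $r$ and $\kappa$ efficiently computable functions of $Q$ and $\log^2Q\le\kappa\le Q^{o(1)}$. Let $r_0=2\log Q/\log(4/3)$.

(a) If $r\ge(1+\varepsilon)r_0$, a polynomial-time certifying solver for $R$ succeeds. If $r\le(1-\varepsilon)r_0$, none does, under the planted clique assumption.

(b) If $\log r\ge\varepsilon Q$, a polynomial-time certifying solver for $F$ succeeds. If $\log r=o(Q)$, none does, and no polynomial-time bound has slack $o(Q)$, under the sparse parity assumption. If $\log r\le Q^{1/2-\varepsilon}$, the planted clique assumption also excludes such a solver.

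(c) If $r\ge\log^5Q$, then with probability $1-o(1)$ the list with no rules is optimal for both $R$ and $F$.
\end{theorem}

When $\log r=o(Q)$, Proposition~\ref{prop:sat} gives slack $O(Q)$. Under the sparse parity assumption, the saturated bound therefore has the best order that polynomial time allows.

\subsection{An Unconditional Limit on Branch and Bound}

Sparser features give nearly exponential lower bounds. \emph{Survey data} are null data with $K$ attributes. Each feature vector records independent uniform values in $\{\pm1\}$ for three distinct attributes chosen uniformly, and the other attributes are missing. The pool consists of the $M=2K$ conditions ``attribute $i$ equals $b$.'' We fix $\lambda$ and take $Q=\lceil K\log^2K\rceil$ and $1\le r\le K^{O(1)}$.

For $\sigma\in\{\pm1\}^K$, let $d_\sigma$ be the list whose $i$th antecedent is ``attribute $i$ equals $-\sigma_i$.'' Its default leaf contains the observations that agree with $\sigma$. Let $Z(\sigma)$ be the sum of $y-1/4$ over the labels $y$ in that leaf. This is a polynomial of degree three in $\sigma$. If it is large, then $d_\sigma$ has a high posterior. We check in the appendix that, with high probability, any upper bound within $10^{-9}Q$ of $\max F$ is low enough to force
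\begin{equation}\label{eq:target}
Z(\sigma)\le Q\sqrt r/2000\qquad\text{for all }\sigma.
\end{equation}

\begin{definition}
A \textbf{branch-and-bound proof of degree $D$} of \eqref{eq:target} is a decision tree on $\sigma_1,\dots,\sigma_K$ with the following property. On the subcube of each terminal node, $Q\sqrt r/2000-Z$ equals a sum of squares of polynomials of degree at most $D/2$.
\end{definition}

Restricted to the lists $d_\sigma$, branching on the next rule of a prefix is branching on one variable $\sigma_i$. The sums of squares allow a semidefinite program to be solved at each node.

\begin{theorem}\label{thm:bb}
Consider survey data as $K\to\infty$.

(a) With probability $1-o(1)$, every branch-and-bound proof of \eqref{eq:target} has degree greater than $K/\log^5K$, or has more than $2^{K/\log^5K}$ terminal nodes.

(b) Any bound with slack $10^{-9}Q$ yields, with polynomial overhead, a test for 3-CNF formulas with $K$ variables and $Q$ clauses. It accepts a random formula with probability at least $0.49$, and each satisfiable formula with probability at most $0.1+o(1)$.
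\end{theorem}

Part (a) needs no assumption, but it covers only proofs of the stated form. Part (b) covers every algorithm, and shows that it must in effect refute random 3-SAT at polylogarithmic density. On the same data, Proposition~\ref{prop:error} certifies minimum error in polynomial time once $r\ge8\log(2Q)$.

\section{A Posterior That Can Be Certified}

The lists that obstruct certification have many leaves with nearly equal probabilities. A user gains little from such distinctions, and we can remove them from the model. For $0<\gamma\le1/2$, condition the joint prior on the event that the probabilities of any two leaves differ by at least $\gamma$. Up to a constant, the log posterior becomes
\[
F_\gamma(d)=\log\pi_m+\log\int_{\Theta_\gamma}\prod_{j=0}^m\theta_j^{N_{j,1}}(1-\theta_j)^{N_{j,0}}\,d\theta.
\]
Here $N_{j,1}$ and $N_{j,0}$ count the labels in leaf $j$, and $\Theta_\gamma$ is the set of $\theta\in[0,1]^{m+1}$ with $|\theta_i-\theta_j|\ge\gamma$ for all $i\ne j$. The probabilities are still continuous parameters.

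\begin{theorem}\label{thm:separated}
On any data, let $d$ have $m$ rules and nonempty leaves with mean labels $t_0,\dots,t_m$. Then $d$ maximizes $F_\gamma$ over all lists if:
\begin{enumerate}
\item the $t_j$ lie in $[\gamma,1-\gamma]$ and differ pairwise by at least $2\gamma$;
\item the mean of each group is within $\gamma^2/8$ of the mean of its leaf;
\item $r\gamma^2\ge12(m+1)L$.
\end{enumerate}
Suppose the data are $3\gamma$-separated and $r\ge C\bigl((m+1)L+\log(1/\delta)\bigr)/\gamma^4$. Then with probability at least $1-\delta$, the algorithm of Section~\ref{sec:find}, run with $\Delta=3\gamma$, returns a list that passes all three checks.
\end{theorem}

The checks are valid whether or not the model is correct. Finding and certifying the list together take $O(mQM+Q\log Q)$ arithmetic operations, so neither $m$ nor $1/\gamma$ appears in an exponent.

\section{Related Works and Discussion}

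Decision lists are due to \citet{rivest}, and \citet{ks} studied probabilistic ones. \citet{hancock} proved worst-case hardness results for short lists. Proposition~\ref{prop:error}(b) places a standard set cover argument inside our data model. Worst-case results of this kind do not separate finding from certifying on data drawn from the model.

The equivalent points bound of \citet{angelino} underlies Propositions~\ref{prop:error}(a) and~\ref{prop:sat}. \citet{zhang} give a related bound for regression trees, and \citet{sullivan} search for MAP trees with a guarantee of optimality. \citet{vidal} survey exact methods for interpretable models. Our proof of Theorem~\ref{thm:reduction} uses the posterior only through Lemma~\ref{lem:posterior}. It therefore applies to any Bayesian model that satisfies that lemma, including models over trees.

The closest work in technique connects learning with refutation \citep{dss,vadhan,kl}. Mixing given constraints with fresh random ones is an idea from \citet{dss}, and passing from clauses to conjunctions goes back to \citet{feige}. \citet{wbp} use planted subgraphs to show that restricted isometry is hard to certify. Evidence for a gap between search and certification in spin glasses comes from \citet{montanari} and \citet{bkw}. What is new here is the comparison of two objectives on the same data, with a threshold for each.

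The proof of Theorem~\ref{thm:find} uses the testing argument of \citet{schwartz}. Theorem~\ref{thm:bb}(a) rests on the lower bound of \citet{kmow}, which extends \citet{grigoriev} and \citet{schoenebeck}. Its smaller-subtree argument is modeled on \citet{bsw}. Priors that keep parameters apart are known in statistics \citep{jr,prd}. We use one for a computational purpose.

Several questions remain open. Our optimality guarantees need repeated feature vectors, and those for the posterior also need separated probabilities and a single antecedent cardinality. We do not analyze the Markov chain that SBRL runs. The lower bounds are asymptotic, and for general algorithms they are conditional.

\section*{Conclusion}

The results indicate when to ask for a certificate. On separated data with enough repetition, the MAP list is easy to find. Under standard assumptions, no efficient improvement of the bounds can prove it optimal on all such data, or even on pure noise. A user who needs only a good list loses little from this. A user who needs both probabilities and a proof can require the leaf probabilities to differ by a stated amount, and then apply the checks of Theorem~\ref{thm:separated}.

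\appendix

\section{Two Lemmas}

Write $\KL(a\|b)$ for the divergence between Bernoulli distributions. We use the standard inequalities
\[
2(a-b)^2\le\KL(a\|b)\le\frac{(a-b)^2}{b(1-b)}.
\]
If $J$ has $N$ observations with mean $\bar y$, then $\widehat B(J)$ equals $e^{N\KL(\bar y\|\theta)}$ times the likelihood of $J$ at $\theta$.

\begin{lemma}\label{lem:leaf}
Let $J$ have $N\ge1$ observations with mean $\bar y$.

(a) $\max\bigl\{\frac1{N+1},\sqrt{\bar y(1-\bar y)/N}\bigr\}\le B(J)/\widehat B(J)\le\min\{1,\sqrt{2/N}\}$.

(b) If the labels are independent Bernoulli$(\theta)$ and $G=N\KL(\bar y\|\theta)$, then $\E e^{sG}\le2/(1-s)$ for $0\le s<1$.
\end{lemma}

\begin{proof}
We have $B/\widehat B=1/((N+1)b)$, where $b=\binom N{N_1}\bar y^{N_1}(1-\bar y)^{N_0}\le1$. Also $B\le\widehat B$. If $\bar y\in\{0,1\}$, then $b=1$. Otherwise, with $v=\bar y(1-\bar y)\le1/4$, Stirling's formula gives
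\[
(8Nv)^{-1/2}\le b\le(2\pi Nv)^{-1/2}
\]
\citep[Chapter 10, Lemma 7]{ms}. Part (a) follows from $N\le N+1\le2N$.

The Chernoff bound on each side gives $\Pr(G\ge u)\le2e^{-u}$. Integrating, $\E e^{sG}\le1+2s/(1-s)\le2/(1-s)$.
\end{proof}

Let $P_{d,\theta}(y)$ be the probability of the label vector $y$ under list $d$ with leaf probabilities $\theta$.

\begin{lemma}\label{lem:posterior}
(a) If $d$ has $m$ rules, then $F(d)\ge\log P_{d,\theta}(y)-\lambda-2(m+1)L$ for every $\theta$.

(b) If $y$ has law $P^*$ given the features, then $\Pr\bigl(\max_dF(d)\ge\log P^*(y)+u\bigr)\le e^{-u}$.
\end{lemma}

\begin{proof}
By \eqref{eq:prior}, $\pi_m\ge e^{-\lambda}M^{-2m}$. By Lemma~\ref{lem:leaf}, each leaf has $B\ge\widehat B/(n+1)$. This gives (a). The function $y\mapsto\sum_de^{F(d)}$ is a probability distribution, so its ratio to $P^*$ has mean at most $1$ under $P^*$. Markov's inequality gives (b).
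\end{proof}

Let $\ell_0$ be the log-likelihood of the labels when every probability is $1/4$. For a set $S$ of antecedents, let $d_S$ list them in any order. Suppose its default leaf has $N>0$ observations, and let $Z$ be the sum of $y-1/4$ over them. Apply Lemma~\ref{lem:posterior}(a) with the empirical mean on the default leaf and $1/4$ elsewhere. This gives
\begin{equation}\label{eq:gain}
F(d_S)\ge\ell_0+\frac{2Z^2}N-\lambda-2(|S|+1)L.
\end{equation}

\section{Proof of Theorem~\ref{thm:find}}

Call the leaves of $d^*$ \emph{classes}, and let $P^*$ be the law of the labels. Let $\mathcal E$ be the event that every group mean differs from its true probability by less than $\Delta/4$. By Hoeffding's inequality, $\mathcal E$ fails with probability at most $2Qe^{-r\Delta^2/8}\le\delta/3$.

\paragraph{The output.}
On $\mathcal E$, the clusters are the classes. Suppose at least two remain, and take the one that comes first in $d^*$. It is not the default leaf. Its antecedent is true on that class and false on all later classes. So Step 2 can always continue, whichever choices were made before. An antecedent that was used before is false on all remaining groups, so none is repeated.

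Each round takes $O(QM)$ operations. The output has $m$ rules and the same leaves as $d^*$, so its value is $F(d^*)$. Any list with the same nonempty leaves has at least $m$ rules, and by \eqref{eq:prior} it is no better. Call a list \emph{bad} if it has different nonempty leaves and $F(d)>F(d^*)-1$. It remains to exclude bad lists.

\paragraph{Lists that mix classes.}
Suppose a leaf of $d$ meets two classes. For every $\theta$, some group then receives a probability at least $\Delta/2$ from its true one. Hence $P_{d,\theta}(\mathcal E)\le2e^{-r\Delta^2/8}$. Averaging over the prior gives
\[
\E\Bigl[\one_{\mathcal E}\sum_{d\text{ mixing}}\frac{e^{F(d)}}{P^*(y)}\Bigr]\le2e^{-r\Delta^2/8}.
\]
By Lemma~\ref{lem:posterior}(a), a bad list has $e^{F(d)}/P^*(y)\ge e^{-1-\lambda-2(m+1)L}$. So the probability that $\mathcal E$ holds and some mixing list is bad is at most
\[
2\exp\bigl(1+\lambda+2(m+1)L-r\Delta^2/8\bigr)\le\delta/3.
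\]

\paragraph{Lists that split classes.}
Now suppose each leaf of $d$ lies within a class, and $d$ has $m+1+k$ nonempty leaves, where $k\ge1$. Within one class, each leaf except the last is the intersection of an antecedent with what remains of that class. So the partition is determined by a sequence of $k$ pairs, each a class and an antecedent. There are at most $((m+1)M)^k$ such partitions.

Suppose a class $J$ of size $N$ is split into leaves $J_0,\dots,J_s$, where $s\ge1$. The largest has at least $N/(s+1)$ observations, and all have at least $r$. On $\mathcal E$, the mean of $J$ satisfies $\bar y(1-\bar y)\ge\Delta/4$. Let $G_i$ be the quantity in Lemma~\ref{lem:leaf}(b) for $J_i$, at the true probability. Since $\widehat B(J)$ is at least the true likelihood of $J$, Lemma~\ref{lem:leaf}(a) gives
\[
\frac{\prod_iB(J_i)}{B(J)}
\le e^{\sum_iG_i}\sqrt{\frac{8(s+1)}\Delta}\Bigl(\frac2r\Bigr)^{s/2}
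\le e^{\sum_iG_i}\Bigl(\frac{32}{\Delta r}\Bigr)^{s/2}.
\]
The list has at least $m+k$ rules. By \eqref{eq:prior},
\[
e^{F(d)-F(d^*)}\le e^{\sum G}\,w^k,\qquad w=\frac\lambda M\sqrt{\frac{32}{\Delta r}}.
\]
The sum runs over the leaves in split classes. There are at most $2k$ of them, and for a fixed partition their terms are independent.

Apply Markov's inequality and Lemma~\ref{lem:leaf}(b) with exponent $1-1/L$. Since $w\ge e^{-L}$,
\[
\Pr\bigl(e^{\sum G}w^k>1/e\bigr)\le e\,(2L)^{2k}w^{k(1-1/L)}\le e\,(4eL^2w)^k.
\]
Summing over partitions, the probability that $\mathcal E$ holds and some splitting list is bad is at most
\[
e\sum_{k\ge1}\Bigl(4e(m+1)\lambda L^2\sqrt{32/(\Delta r)}\Bigr)^k\le\delta/3.
\]
This proves the theorem. \qed

\section{Proofs of Propositions~\ref{prop:error} and~\ref{prop:sat}}

\begin{proof}[Proof of Proposition~\ref{prop:error}]
(a) Let $e_0$ be the sum, over groups, of the number of minority labels. Every list makes at least $e_0$ errors. Enumerate lists in order of length, with majority predictions, until one makes exactly $e_0$ errors. No later list can be better, so return the best list seen. Give up if length $m$ is exhausted first.

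By Hoeffding's inequality, with probability at least $1-Qe^{-2r\Delta^2}\ge1/2$, every group mean lies on the same side of $1/2$ as its true probability. The true list then makes $e_0$ errors.

(b) Take a feasible set cover instance with $M$ sets. Create one antecedent per set and one group per element, with the antecedent true when the set contains the element. Add one group that satisfies no antecedent. Form $d^*$ by going through the sets and keeping those that cover a new element. Give its rules probabilities in $[3/4,7/8]$ spaced $\Delta=1/(8M)$ apart, and give the default probability $1/4$.

Take $r>4M$ to be a polynomial large enough for Theorem~\ref{thm:find}. With high probability, every group mean is within $1/8$ of its true probability. Predicting the minority label on any group then adds at least $r/4>M$ errors. So an optimal list is a shortest list that predicts every majority label. Its default predicts $0$, and therefore its rules cover all the elements. Conversely, every cover gives such a list.
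\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sat}]
Each leaf is a union of groups, so $\sum_J\log\widehat B(J)\le\ell_{\sat}$. The first two claims follow from Lemma~\ref{lem:leaf}(a) and $\pi_m\le1$.

Next, $\ell_{\sat}-\log P^*(y)=\sum_gG_g$, and Lemma~\ref{lem:leaf}(b) gives $\E e^{\sum_gG_g/2}\le4^Q$. Thus $\sum_gG_g\le3Q+10$ with probability at least $1-e^{-5}$. Now apply Lemma~\ref{lem:posterior}(a) to $d^*$.
\end{proof}

\section{Proof of Theorem~\ref{thm:reduction}}

Let the table have rows $x_1,\dots,x_Q$. The test does the following.
\begin{enumerate}
\item For each $g$, independently draw $Y_g\sim\mathrm{Binomial}(r,1/4)$ and $x_g'\sim\mathcal D$. Put $W_g=Y_g-r/4$.
\item Give group $g$ exactly $Y_g$ ones among its $r$ labels. Give it the feature vector $x_g$ if $W_g>0$, and $x_g'$ otherwise.
\item Run the bound on these data, and accept if $U\le\ell_0+\Gamma+5$.
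\end{enumerate}
The estimates below leave room to round $\ell_0$ upward by at most $1$, and to sample each $Y_g$ with total variation error $0.001/Q$. For $r\le CQ^2$ we sample directly. For larger $r$, a rounded normal variable suffices, since its error is $O(r^{-1/2})$. So the test runs in polynomial time.

\paragraph{Part (a).}
Condition on the labels. The selected feature vectors are independent draws from $\mathcal D$, so the constructed data are null data. By the definition of slack and Lemma~\ref{lem:posterior}(b), the test accepts with probability at least $1/2-e^{-5}>0.493$.

\paragraph{Part (b).}
Let $v=\E W_g^2=3r/16$. The binomial fourth moment satisfies $\E W_g^4\le3v^2+v$. By H\"older's inequality,
\[
\E|W_g|\ge\frac{v^{3/2}}{(\E W_g^4)^{1/2}}\ge\frac v{\sqrt{3v+1}}\ge\frac{3\sqrt r}{20}.
\]
Since $W_g$ has mean zero,
\begin{equation}\label{eq:mu}
\mu:=\E[W_g\one_{W_g>0}]=-\E[W_g\one_{W_g\le0}]\ge\sqrt r/14.
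\end{equation}

Fix $S$ as in the statement, and write $c=c(S)$ and $p=p(S)$. Let $u_g$ and $u_g'$ indicate that $x_g$ and $x_g'$ match the pattern. For the default leaf of $d_S$,
\[
Z=\sum_gW_g\bigl(u_g\one_{W_g>0}+u_g'\one_{W_g\le0}\bigr),\qquad
N\le r\sum_g(u_g+u_g').
\]
The terms of $Z$ are independent. Because $Qp<c$,
\[
\E Z=\mu(c-Qp),\qquad\operatorname{Var}Z\le v(c+Qp)\le rc,\qquad\E N\le2rc.
\]
By Chebyshev's inequality, \eqref{eq:mu} and \eqref{eq:frequent},
\[
\Pr(Z<\E Z/2)\le\frac{784\,c}{(c-Qp)^2}<0.004.
\]
By Markov's inequality, $\Pr(N>40rc)\le0.05$. Outside these two events,
\[
\frac{2Z^2}N\ge\frac{(c-Qp)^2}{15680\,c}\ge12\bigl((|S|+1)L+\lambda+\Gamma\bigr).
\]
Then \eqref{eq:gain} gives $U\ge F(d_S)\ge\ell_0+\Gamma+10$, and the test rejects. \qed

\section{Proof of Theorem~\ref{thm:thresholds}}

\paragraph{The optimal lists, and part (c).}
Fix the features and a list with $m\ge1$ rules and specified predictions. Compared with always predicting $0$, it saves $\sum(2y-1)$ errors, where the sum is over the observations on which it predicts $1$. Since $\E\,3^{2y-1}=1$, the saving reaches $\kappa m$ with probability at most $3^{-\kappa m}$. There are at most $2(2M)^m$ such lists, and $\kappa\ge\log^2Q$. So for every $r$, with probability $1-o(1)$, every minimizer of $R$ has no rules.

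If $r\ge\log^5Q$, then $r/L^4\to\infty$. Theorem~\ref{thm:find} applies with $m=0$, $\Delta=1/4$ and some $\delta=o(1)$. This proves (c).

\paragraph{Part (a).}
Call a group \emph{flipped} if more than half of its labels are ones. Let $I=\KL(\frac12\|\frac14)=\frac12\log\frac43$, so that $r_0=(\log Q)/I$. The Chernoff bound, and the single binomial term at $\lfloor r/2\rfloor+1$, give
\[
\frac{e^{-rI}}{C(r+1)}\le\Pr(\text{a given group is flipped})\le e^{-rI}.
\]
If $r\ge(1+\varepsilon)r_0$, then with probability $1-o(1)$ no group is flipped. The solver checks this and returns the list that always predicts $0$, which is then optimal.

Now let $r\le(1-\varepsilon)r_0$, and suppose a polynomial-time certifying solver succeeds. Given a $q\times q$ matrix, set $Q=\lceil q^{2/\varepsilon}\rceil$ and draw the labels. With probability $1-o(1)$ there are at least $q$ flipped groups. Extend the rows of the matrix to length $Q$ with random bits, and assign them in order to flipped groups, as far as possible. Give all other groups fresh uniform vectors. Accept if the solver returns a list with no rules.

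A uniform matrix produces coin-flip data, so it is accepted with probability at least $1/2-o(1)$. Suppose instead that the matrix has an all-ones submatrix with $q^{1/3}$ rows and columns. Let $S$ consist of the conditions $x_i=0$ for $\lceil2\log_2Q\rceil$ of these columns. With probability $1-o(1)$, no fresh vector reaches the default leaf of $d_S$, and that leaf consists of at least $q^{1/3}$ groups, all flipped.

Predicting $1$ on that leaf and $0$ elsewhere saves at least $q^{1/3}>\kappa|S|$ errors. The overall majority label is $0$ with probability $1-o(1)$. So no list without rules is optimal, and the matrix is accepted with probability $o(1)$. This contradicts the planted clique assumption.

\paragraph{Part (b), the solver.}
Let $\log r\ge\varepsilon Q$. By Proposition~\ref{prop:sat}, with probability at least $0.99$, the saturated bound shows that all lists with more than $j_0=O(1/\varepsilon)$ nonempty leaves are worse, by at least $1$, than the list with no rules. Rules that capture nothing can be deleted. So it remains to examine the $M^{O(1/\varepsilon)}$ lists with at most $j_0$ rules.

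A list with one nonempty leaf is no better than the list with no rules. By Theorem~\ref{thm:find}, with probability $1-o(1)$ all other lists are worse by at least $1$. The solver computes each value to within $1/10$, which takes time polynomial in $Q$ and $\log n$. It returns the list with no rules if all these comparisons hold with margin $1/2$, and gives up otherwise.

\paragraph{Part (b), the lower bounds.}
Suppose $\log r=o(Q)$ and a polynomial-time bound has slack $\Gamma=o(Q)$. Apply the test of Theorem~\ref{thm:reduction} to $Q\times Q$ matrices. Its running time is a fixed polynomial.

Let $k$ be any constant, and suppose $k$ columns have even sum in at least $3/4$ of the rows. One of the $2^{k-1}$ even patterns on these columns occurs in $c\ge\frac32Q2^{-k}$ rows. Let $S$ be the $k$ conditions that contradict this pattern. Then $p(S)=2^{-k}$, and
\[
(c-Qp)^2/c\ge c/9\ge Q2^{-k}/6.
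\]
The right side of \eqref{eq:frequent} is $o(Q)$. So the same test rules out such columns for every constant $k$, contradicting the sparse parity assumption. A successful certifying solver would give slack $1$, so it is excluded too.

Finally, let $\log r\le Q^{1/2-\varepsilon}$ and $\Gamma=1$. Suppose the matrix has an all-ones submatrix with $Q^\beta$ rows and columns, where $\beta=(1-\varepsilon)/2$. Choose $S$ as in part (a). Then $c\ge Q^\beta$ and $Qp\le1/Q$. The right side of \eqref{eq:frequent} is $O(Q^{1/2-\varepsilon}\log Q)$, so the test contradicts the planted clique assumption. \qed

\section{Proof of Theorem~\ref{thm:bb}}

We first check the claim that precedes \eqref{eq:target}. By Lemma~\ref{lem:posterior}(b), with high probability $\max F\le\ell_0+\log Q$. Here $KL=o(Q)$. So for an upper bound $U\le\max F+10^{-9}Q$, the statement $F(d_\sigma)\le U$ and \eqref{eq:gain} give
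\[
2Z(\sigma)^2/(Qr)\le(10^{-9}+o(1))Q.
\]
This implies \eqref{eq:target}.

Given a 3-CNF formula with $Q$ clauses, build a table as follows. Row $x_g$ records one of the seven assignments that satisfy clause $g$, chosen uniformly and independently. If the formula is random, the rows are independent survey vectors.

\paragraph{Part (b).}
Run the test of Theorem~\ref{thm:reduction} on this table. A random formula is accepted with probability at least $0.49$. If $\sigma$ satisfies the formula, let $S$ be the set of antecedents of $d_\sigma$. Then $p(S)=1/8$ and $c(S)\sim\mathrm{Binomial}(Q,1/7)$. With probability $1-o(1)$ we have $c(S)\ge0.14Q$, and the left side of \eqref{eq:frequent} is at least $0.001Q$. The right side is $(0.0002+o(1))Q$. So the test accepts with probability at most $0.1+o(1)$.

\paragraph{Part (a).}
A \emph{pseudo-expectation of degree $D$} is a linear functional $\pE$ on functions of degree at most $D$ on $\{\pm1\}^K$, such that $\pE1=1$ and $\pE f^2\ge0$ whenever $\deg f\le D/2$. It satisfies the Cauchy--Schwarz inequality. Hence, for an indicator $h$ and a function $f$, both of degree at most $D/2$,
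\begin{equation}\label{eq:cs}
\pE h=0\quad\Longrightarrow\quad\pE[hf]=0.
\end{equation}

We use the following case of the main theorem of \citet{kmow}. With probability $1-o(1)$, a random 3-CNF formula with $K$ variables and $\rho K$ clauses, where $\rho\approx\log^2K$, has a pseudo-expectation of degree $\Omega(K/(\rho^2\log\rho))$ under which every clause has violation probability zero.

Let $D=\lceil K/\log^5K\rceil$. Draw a random formula, build the table, and apply Steps 1 and 2 of the test, with exact sampling. The result is distributed as survey data. Condition on a formula that has such a pseudo-expectation $\pE$ of degree $8D$, and fix $\pE$ as a function of the formula.

For a partial assignment $\tau$ to at most $D$ variables with $\pE\one_\tau>0$, define
\[
\pE_\tau f=\pE[\one_\tau f]/\pE\one_\tau.
\]
This is a pseudo-expectation of degree $6D$. By \eqref{eq:cs}, it also gives each clause violation probability zero.

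We claim that, with probability $1-o(1)$,
\begin{equation}\label{eq:high}
\pE_\tau Z>Q\sqrt r/2000\qquad\text{for every such }\tau.
\end{equation}
Fix $\tau$. Let $u_g,u_g'\in[0,1]$ be the probabilities under $\pE_\tau$ that $\sigma$ agrees with $x_g$ and with $x_g'$. Their means, over the choice of these rows, are $1/7$ and $1/8$. Both are independent of $W_g$. We have
\[
\pE_\tau Z=\sum_gW_g\bigl(u_g\one_{W_g>0}+u_g'\one_{W_g\le0}\bigr).
\]
By \eqref{eq:mu}, this sum has mean $\mu Q/56\ge Q\sqrt r/784$. Its terms are independent. Each is at most $|W_g|$ in absolute value, so it is sub-Gaussian at scale $O(\sqrt r)$. Thus the inequality in \eqref{eq:high} fails for this $\tau$ with probability $e^{-\Omega(Q)}$. There are at most $3^K$ partial assignments, and $Q/K\to\infty$. This proves the claim.

Now suppose a proof has degree at most $D$ and at most $2^D$ terminal nodes. Walk down from its root, starting with $\tau$ empty. Consider a node that queries $\sigma_i$.
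\begin{itemize}
\item If one value has probability zero under $\pE_\tau$, follow the other value and leave $\tau$ unchanged.
\item Otherwise, move to a child with at most half of the remaining terminal nodes, and add that value of $\sigma_i$ to $\tau$.
\end{itemize}
The second case occurs at most $D$ times. By \eqref{eq:cs}, a value of probability zero keeps probability zero as $\tau$ grows.

At the end, $\pE_\tau$ gives probability one to every value on the path. By \eqref{eq:cs} again, substituting these values into $Z$ does not change $\pE_\tau Z$. After the substitution, $Q\sqrt r/2000-Z$ is a sum of squares of polynomials of degree at most $D/2$. So $\pE_\tau Z\le Q\sqrt r/2000$, contradicting \eqref{eq:high}. \qed

\section{Proof of Theorem~\ref{thm:separated}}

Let $\ell=\log P_{d,t}(y)$, and write $\eta=\gamma^2/8$.

\paragraph{The value of $d$.}
Check 3 implies $n\ge48$ and $\gamma\ge1/n$. By check 1, the box $|\theta_j-t_j|\le\gamma/n$ lies in $\Theta_\gamma$, and on it $\theta_j(1-\theta_j)\ge\gamma/4$. So on this box the log-likelihood is at least $\ell-4\gamma/n\ge\ell-1$. The box has volume at least $n^{-2(m+1)}$. By \eqref{eq:prior},
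\begin{equation}\label{eq:ours}
F_\gamma(d)\ge\log\pi_0+\ell-1-2(m+1)L.
\end{equation}

\paragraph{Lists with the same nonempty leaves.}
Such a list has at least $m$ rules, so its prior is no larger. Integrating out the parameters of its empty leaves multiplies the integrand by at most $1$. So it is no better than $d$.

\paragraph{Other lists.}
Let $d'$ have different nonempty leaves, and fix leaf probabilities $\theta$ for it that differ pairwise by at least $\gamma$. Say that a group in leaf $j$ of $d$ is \emph{misplaced} if $(d',\theta)$ gives it a probability at least $\gamma/2$ from $t_j$.

The other groups of leaf $j$ receive probabilities less than $\gamma$ apart, so they lie in a single leaf of $d'$. By check 1, these leaves of $d'$ are different for different $j$. If no group were misplaced, $d'$ would therefore have the same nonempty leaves as $d$. So, writing $E_j$ for the number of observations in misplaced groups of leaf $j$, we have $\sum_jE_j\ge r$.

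We compare log-likelihoods within leaf $j$. A misplaced group with mean $\bar y$ has
\[
\KL(\bar y\|t_j)\le2\eta^2/\gamma\le\gamma^2/64.
\]
Its new probability is at least $\gamma/2-\eta\ge7\gamma/16$ from $\bar y$, so the corresponding divergence is at least $3\gamma^2/8$. The misplaced groups therefore change the log-likelihood by at most $E_j(\gamma^2/64-3\gamma^2/8)$.

Suppose the other groups have $N'>0$ observations with mean $t'$. By check 2, $|t'-t_j|\le\eta$. The deviations from $t_j$ sum to zero over leaf $j$, so also $N'|t'-t_j|\le E_j\eta$. These groups share one probability under $(d',\theta)$. Their gain is therefore at most
\[
N'\KL(t'\|t_j)\le\frac{2N'(t'-t_j)^2}\gamma\le\frac{2E_j\eta^2}\gamma\le\frac{E_j\gamma^2}{64}.
\]

Summing over $j$ gives $\log P_{d',\theta}(y)\le\ell-r\gamma^2/4$. This holds for every admissible $\theta$. By \eqref{eq:prior} and check 3,
\[
F_\gamma(d')\le\log\pi_0+\ell-3(m+1)L.
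\]
Since $L>1$, this is less than the right side of \eqref{eq:ours}. So $d$ maximizes $F_\gamma$.

\paragraph{Separated data.}
With probability at least $1-2Qe^{-r\gamma^4/128}\ge1-\delta$, every group mean is within $\gamma^2/16$ of its true probability. As in the proof of Theorem~\ref{thm: find}, the algorithm then returns a list with $m$ rules and the true leaves. Each $t_j$ is within $\gamma^2/16$ of its true value, which gives checks 1 and 2. Check 3 follows from the assumption on $r$. \qed

\end{document}
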